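# Non-convergence of the Inexact Proximal Point Method for Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact proximal point method for optimal transport (IPOT) replaces each entropic proximal step by a fixed number $L$ of warm-started Sinkhorn sweeps. For $L=1$, the usual choice, it coincides with Bregman Douglas–Rachford splitting, whose convergence on transport problems has been left open. We settle the question negatively. For every proximal parameter $\eta>0$ and every $L\ge1$, we construct a problem with costs in $[0,1]$ on which the method fails from its standard initialization. From some iteration on, its marginal error is always at least $1/40$ and its cost exceeds the optimum by at least $1/200$. Neither averaging nor the standard rounding step restores convergence. The result extends to assignment problems and to damped warm starts, including Nesterov's schedule.

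## 1 Introduction

Optimal transport (OT) is a standard tool for comparing and aligning distributions in machine learning. Its most common solver is Sinkhorn's algorithm [10], which alternately rescales the rows and columns of a positive matrix. That algorithm solves an entropically regularized problem, and its complexity bounds deteriorate as the regularization is lowered [1].

The entropic proximal point method removes this bias and converges for every step size [5], but each of its steps is itself a regularized transport problem. Xie et al. [17] proposed to spend only $L$ Sinkhorn sweeps on each step, starting from the scaling found in the previous step, and reported that $L=1$ suffices in practice. Their method, IPOT, has been used to train text generation and vision-language models [6, 7].

The available theory does not cover this use. The convergence theorems of [17] and [18] require the inner problems to be solved with increasing accuracy, which a fixed $L$ is not known to provide. Ma, Xiao and Zhao [13] obtained the case $L=1$ as a Bregman version of Douglas–Rachford splitting. They proved convergence of that splitting under an assumption which, as they point out, fails for OT. Chin and Schiffer [8] interpret the same iteration as annealed Sinkhorn with momentum. Convergence results exist for several annealed schemes without this momentum [2, 9, 12], but they concern different iterations.

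Counterexamples are known for other extensions of convergent methods, such as multi-block ADMM [4] and accelerated value iteration [11]. Both rest on an unstable linear map. That route is not available here. At the solution of a regularized problem, the Jacobian of a Sinkhorn sweep has its eigenvalues in $[0,1]$, and adding the momentum of IPOT produces no eigenvalue outside the unit disk.

**Contributions:** We prove that no choice of $\eta$ and $L$ makes IPOT converge on all problems with costs in $[0,1]$. In particular, Bregman Douglas–Rachford splitting with the entropy kernel need not converge, even on linear programs. The proof is self-contained and holds in exact arithmetic. It combines three ideas known in other forms: the piecewise linear behavior of Sinkhorn's algorithm at low temperature (see, e.g., [15]), the amplification of disturbances along a string of followers [14], and the circulation of a pulse in a ring of excitable elements [16].

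## 2 Optimal Transport by Inexact Proximal Steps

### 2.1 Preliminaries

Let $r$ and $c$ be probability vectors with positive entries, and let $C$ be a cost matrix. The transport problem is
$$
\mathrm{OT}\triangleq\min\big\{\langle C,X\rangle:\ X\ge0,\ X\mathbf 1=r,\ X^\top\mathbf 1=c\big\}.
$$
We write $z^+\triangleq\max\{z,0\}$ and $\mathrm{clip}_a(z)\triangleq\min\{z^+,a\}$. Exponentials, quotients and the product $\odot$ act entrywise.

The *rounding* of [1] turns a non-negative matrix into a feasible plan. It scales down the rows that exceed their targets, does the same for the columns, and adds a non-negative rank-one correction.

### 2.2 Problem Statement

Given $\eta>0$ and an integer $L\ge1$, IPOT proceeds as follows.

- Initialize $X^0=rc^\top$ and $v=\mathbf 1$.
- For $k=1,2,\dots$:
  - set $Q=X^{k-1}\odot e^{-C/\eta}$;
  - repeat $L$ times the *sweep* $u\leftarrow r/(Qv)$, $\ v\leftarrow c/(Q^\top u)$;
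  - set $X^k=\mathrm{Diag}(u)\,Q\,\mathrm{Diag}(v)$.

The vector $v$ is carried over from one iteration to the next. The other common initialization, $X^0=\mathbf 1\mathbf 1^\top$, is covered in Section 3.3.

For $L=1$, an iteration minimizes
$$
\eta\sum_{i,l}X^{k-1}_{il}e^{(f_i+g_l-C_{il})/\eta}-\langle r,f\rangle-\langle c,g\rangle
$$
once in $f=\eta\log u$ and once in $g=\eta\log v$, and then updates the multiplier $X$. This is the alternating direction exponential multiplier method, the dual form of the splitting in [13].

Every iterate has column sums $c$. The question is whether $X^k\mathbf 1\to r$ and $\langle C,X^k\rangle\to\mathrm{OT}$.

## 3 A Counterexample based on a Momentum Formulation

Let $\beta_k\triangleq k/\eta$, and let $v^k$ be the value of $v$ at the end of iteration $k$. Then $X^k$ is a diagonal scaling of $e^{-\beta_kC}$, with column factors $b^k=c\odot v^1\odot\dots\odot v^k$. Iteration $k$ starts from the column factors $b^{k-1}\odot v^{k-1}=(b^{k-1})^2/b^{k-2}$, where $b^0=b^{-1}=c$.

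We single out a column $0$, called the *ground*, and set $F^k\triangleq\log(b^k/b^k_0)$. For a vector $F$ with $F_0=0$, define
$$
Z_i\triangleq\sum_le^{F_l-\beta C_{il}},\qquad U_l\triangleq\sum_i\frac{r_ie^{-\beta C_{il}}}{Z_i},\qquad S_\beta(F)_l\triangleq\log\frac{c_l}{U_l}-\log\frac{c_0}{U_0}.\tag{1}
$$
A sweep maps its input $F$ to $S_\beta(F)$, so the algorithm reads
$$
F^k=S_{\beta_k}^{\,L}\big(2F^{k-1}-F^{k-2}\big),\qquad F^0=F^{-1}=\log(c/c_0).\tag{2}
$$
This is the annealing with momentum discussed in [8]. Within a sweep, the row-normalized plan is $Y_{il}\triangleq r_ie^{F_l-\beta C_{il}}/Z_i$, and $U_0$ is the mass that $Y$ sends to the ground. The iterate $X^k$ is obtained by normalizing the columns of $Y$ in the last sweep of iteration $k$.

### 3.1 Main Results

**Theorem 1.** *For every $\eta>0$ and $L\ge1$, there exist positive marginals $r,c$, a cost matrix $C$ with entries in $[0,1]$, an integer $\bar k$ and a number $\varepsilon>0$ with the following properties.*

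1. *Every iterate $X=X^k$ with $k\ge\bar k$, and every convex combination $X$ of such iterates, satisfies*
$$
\|X\mathbf 1-r\|_1\ge\frac1{40}\qquad\text{and}\qquad\langle C,X\rangle\ge\mathrm{OT}+\frac1{200}.
$$
2. *For every $k\ge\bar k$, the rounding of $X^k$ costs at least $\mathrm{OT}+\varepsilon$.*

The instance has two parts. The *amplifier* is a chain of very light columns, each of which copies the potential of the previous one. Repeated extrapolation along this chain turns a gentle bend in the first potential into a sudden jump in the last.

The jump launches the first of a sequence of columns that we call *relays*. The potential of a relay moves like a ball thrown up from a floor, and on its way up it launches the next relay. The masses double along the sequence, which ends in a ring where the pulse circulates forever.

The construction depends on two integers. We first take $N$ large in terms of $(\eta,L)$, and then $k_0$ large in terms of $(\eta,L,N)$. Constants in $O(\cdot)$ depend only on $(\eta,L)$. A quantity is *negligible* if it tends to zero as $k_0\to\infty$ with $N$ fixed.

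Lemma 1 below supplies an integer $t_*$ and a number $\theta\ge0$ that do not depend on $k_0$. We set
$$
d=\tfrac1{100},\quad\lambda=\frac d\eta,\quad M=N^2,\quad J=LN,\quad\beta_*=\beta_{k_0},\quad\mu=\frac{d\beta_*}J,
$$
$$
k_1=k_0+t_*,\quad\sigma=d-\frac\theta{\beta_*},\quad\kappa=\frac{LN^6}{\beta_{k_1}},\quad\kappa_1=\frac{\sqrt6\,LN^4}{\beta_{k_1}}.
$$
Let $m$ be the least integer with $2^{1-m}/36\le e^{-4d\beta_*}$, and let $s_j\triangleq\min\{1,2^{j-m}\}/36$. The columns are:

- the amplifier columns $\mathsf a_1,\dots,\mathsf a_J$, where $\mathsf a_i$ has mass $e^{-d\beta_*-2i\mu}$;
- the relays $j=1,\dots,m+6$, with masses $c_j=s_je^{-M}$;
- the ground, which has the remaining mass $c_0=1-O(e^{-M})$.

We write $i\to j$ when relay $i$ is a predecessor of relay $j$ in
$$
1\to2\to\dots\to m\to m+1\to\dots\to m+6\to m .
$$
The seven relays $m,\dots,m+6$ form the *ring*. The rows are listed in Table 1. Since $2\sum_js_j<4/9$, we have $r_{\mathsf o}\ge1/2$.

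| Row | Mass | Cost to the ground | Other listed costs |
|---|---|---|---|
| $\mathsf o$ | remaining mass | $1/2$ | none |
| $\mathsf R_0$ | $e^{-\mu}$ | $0$ | $d$ to $\mathsf a_1$ |
| $\mathsf R_1$ | $e^{-d\beta_*-\mu}$ | $0$ | $0$ to $\mathsf a_1$ |
| $\mathsf R_i$, $2\le i\le J$ | $e^{-d\beta_*-(2i-1)\mu}$ | $1/2$ | $0$ to $\mathsf a_{i-1}$ and $\mathsf a_i$ |
| $\mathsf T_1$ | $s_1$ | $\sigma$ | $\sigma$ to relay $1$; $0$ to $\mathsf a_J$ |
| $\mathsf H_1$ | $s_1$ | $0$ | $\kappa_1$ to relay $1$ |
| $\mathsf T_j$, $j\ge2$ | $s_j$ | $0$ | $0$ to relay $j$; $\kappa$ to each relay $i\to j$ |
| $\mathsf H_j$, $j\ge2$ | $s_j$ | $0$ | $\kappa$ to relay $j$ |
| $\mathsf G_j$, $j\ge2$ | $s_je^{-3M}$ | $0$ | $0$ to relay $j$ |

*Table 1: The rows of the instance. Every cost that is not listed equals $1$.*

### 3.2 Analysis and Proofs

We first study the amplifier and the relays separately, and then join them by an induction over the sweeps. The first lemma produces the jump. For a sequence $f$ on $\mathbb Z$, let $(Ef)(t)\triangleq2f(t-1)-f(t-2)$, and set
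$$
h(t)\triangleq\lambda t-\log(1+e^{-\lambda t}),\qquad W\triangleq E^Nh .
$$

**Lemma 1** (Repeated extrapolation). *For all large $N$, there exist $\theta\ge0$ and an integer $t_*$ with $|t_*|\le N^2/4$ such that $W(t)\le\theta$ for $t<t_*$ and $W(t_*)\ge\theta+N^5$. Moreover, $|W(t)-h(t)|\le1$ for $|t|>N^2/4$.*

*Proof.* The sequence $g=Eh-h$ is minus the second difference of $h$. Hence $g(t)=O(e^{-\lambda|t|})$ and $\sum_tg(t)=\lambda$. Let $D=W-h=\sum_{i<N}E^ig$. Then
$$
|D(t)|=O\big((3e^{2\lambda})^Ne^{-\lambda|t|}\big),
$$
so $\sum_{|t|>N^2/4}|D(t)|\le1$ for large $N$. This proves the last claim.

By continuity, we can fix $z\ne1$ on the unit circle with $\hat g(z)\triangleq\sum_tg(t)z^t\ne0$. The number $\xi=2z-z^2$ has modulus $|2-z|>1$, and
$$
\|D\|_1\ge|\hat D(z)|=|\hat g(z)|\,\frac{|\xi^N-1|}{|\xi-1|}.
$$
Thus $\|D\|_1$ grows exponentially in $N$. Since $E$ preserves sums, $\sum_tD(t)=N\lambda>0$, and so $\sum_tD(t)^+\ge\|D\|_1/2$. On $|t|\le N^2/4$ we have $h=O(N^2)$. The maximum of $W$ on this interval is therefore exponentially large.

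The running maximum $\bar W(t)=\sup_{t'\le t}W(t')^+$ is at most $1$ to the left of the interval. It must therefore increase by at least $N^5$ at some $t_*$ in the interval. Take $\theta=\bar W(t_*-1)$. ∎

For a vector $F$, we write $A_i$ for its coordinate at $\mathsf a_i$ and $F_j$ for its coordinate at relay $j$. The amplifier will stay close to the functions
$$
\varphi_1(\beta)\triangleq\min\Big\{\log c_{\mathsf a_1}+\tfrac\beta2,\ -\mu-d(\beta_*-\beta)^+\Big\},
$$
$$
\varphi_i(\beta)\triangleq\min\Big\{\log c_{\mathsf a_i}+\tfrac\beta2,\ \max\big\{\varphi_{i-1}(\beta),-\tfrac\beta2\big\}-\mu\Big\}\qquad(i\ge2).
$$
Each $\varphi_i$ is $\frac12$-Lipschitz, is at most $-\mu$, and equals $\log c_{\mathsf a_i}$ at $\beta=0$. We also set
$$
\Psi_k\triangleq\mathrm{clip}_{\kappa_1\beta_k}\big(W(k-k_0)-\theta\big),\qquad K\triangleq N^2+\big\lceil2(\theta+N^5+5^J)/\lambda\big\rceil .
$$
A sweep of iteration $k$, with input $F$ and $\beta=\beta_k$, is called *good* if it meets four conditions.

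- **(C1):** $\max_lF_l\le\beta/4$ and $\sum_{l\ne0}e^{F_l}\le e^{(\beta-M)/2}$.
- **(C2):** $|A_i-\varphi_i(\beta)|\le5^J$ for all $i$.
- **(C3):** $|\mathrm{clip}_{\kappa_1\beta}(A_J+\sigma\beta)-\Psi_k|\le1$.
- **(C4):** If $|k-k_0|\le2K$, then $U_0\ge1-e^{-M/3}$.

**Lemma 2** (One sweep). *Let $F'$, with amplifier coordinates $A'_i$, be the output of a good sweep.*

*(a) We have $A_1'=\varphi_1(\beta)+O(1)$, and $|A_i'-\varphi_i(\beta)|\le|A_{i-1}-\varphi_{i-1}(\beta)|+O(1)$ for $i\ge2$.*

*(b) If $|k-k_0|\le2K$, then up to errors $O(e^{-M/3})$,*
$$
A_1'=-\mu-\log\big(1+e^{-\lambda(k-k_0)}\big),\qquad A_i'=A_{i-1}-\mu\quad(i\ge2).
$$

*(c) Every relay satisfies $F_j'=\min\{\log c_j+\beta/2,\ \Phi_j-M\}+O(1)$, where $\Phi_1=\max\{F_1^+,\Psi_k\}$ and, for $j\ge2$,*
$$
\Phi_j=\min\Big\{F_j^++3M,\ \max\Big\{F_j^+,\ \min\big\{\max_{i\to j}F_i-\kappa\beta,\ \kappa\beta\big\}\Big\}\Big\}.
$$

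*Proof.* We begin with the unlisted entries. The ground contributes at least $e^{-\beta/2}$ to every $Z_i$, while by **C1** the unlisted entries contribute at most $e^{-(\beta+M)/2}$. Dropping them changes $Z_i$ by a factor of at most $1+e^{-M/2}$.

In particular, row $\mathsf o$ gives $1/3\le U_0\le1$. The term $\log(c_0/U_0)$ in (1) is thus $O(1)$, and under the hypothesis of (b) it is $O(e^{-M/3})$ by **C4**. For $l\ne0$, the unlisted entries contribute between $e^{-\beta/2}/3$ and $e^{-\beta/2}$ to $U_l$, where the lower bound comes from row $\mathsf o$. This accounts for the terms $\log c_l+\beta/2$.

Now consider $\mathsf a_i$. By **C2**, $e^{A_1}$ is negligible. Up to a factor $1+O(e^{-M/2})$, the rows $\mathsf R_0$ and $\mathsf R_1$ therefore contribute $e^\mu(1+e^{-d(\beta-\beta_*)})$ to $U_{\mathsf a_1}/c_{\mathsf a_1}$. For $i\ge2$, **C2** gives
$$
A_i\le\max\{A_{i-1},-\beta/2\}-\mu+2\cdot5^J.
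$$
Up to a factor $1+O(e^{-M/2})$ again, $\mathsf R_i$ then contributes $e^\mu/(e^{A_{i-1}}+e^{-\beta/2})$ to $U_{\mathsf a_i}/c_{\mathsf a_i}$.

The only other listed row of $\mathsf a_i$ is $\mathsf R_{i+1}$, or $\mathsf T_1$ if $i=J$. Its mass is at most $c_{\mathsf a_i}e^{-\mu}$, so it contributes at most $e^{-\mu-A_i}\le e^{-\mu+5^J-\varphi_i(\beta)}$. This is a negligible fraction of the contributions already counted, whose sum is at least a constant times $e^{-5^J-\varphi_i(\beta)}$.

Replacing sums by their largest terms gives (a). If $|k-k_0|\le2K$, all $A_i$ and $\log c_{\mathsf a_i}$ lie in $[-3d\beta_*,0]$. The terms involving $e^{-\beta/2}$ are then negligible relative to the others, which gives (b).

For a relay $j\ge2$, the rows $\mathsf G_j$, $\mathsf T_j$ and $\mathsf H_j$ contribute to $U_j/c_j$, up to constant factors,
$$
e^{-2M-F_j^+},\qquad e^{M-\max\{F_j^+,\ \max_{i\to j}F_i-\kappa\beta\}},\qquad e^{M-\max\{F_j^+,\ \kappa\beta\}} .
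$$
For relay $1$, the rows $\mathsf T_1$ and $\mathsf H_1$ likewise contribute $e^{M-\max\{F_1^+,A_J+\sigma\beta\}}$ and $e^{M-\max\{F_1^+,\kappa_1\beta\}}$.

The remaining listed row of relay $j$ is the row $\mathsf T_{j'}$ of its unique successor. Since $s_{j'}\le2s_j$, it contributes at most $2e^M/(e^{\kappa\beta}+e^{F_j})$. This is at most a constant times the contribution of $\mathsf H_j$, using $\kappa\ge\kappa_1$ when $j=1$. Taking largest terms, and using **C3** for relay $1$, gives (c). ∎

**Lemma 3** (The amplifier). *If all sweeps preceding a given sweep are good, then that sweep satisfies **C2** and **C3**.*

*Proof.* Let $D_i$ be the largest value of $|A_i-\varphi_i(\beta)|$ over $F^0$ and the outputs of the preceding sweeps. By (2) and the Lipschitz property, the deviation of every input so far, including the present one, is at most $3D_i+2/\eta$. Lemma 2(a) gives $D_1=O(1)$ and $D_i\le3D_{i-1}+O(1)$. Hence $D_i=O(3^i)$, and **C2** holds for large $N$.

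For **C3**, let $t=k-k_0$ and $P=A_J+\sigma\beta$. We distinguish three cases.

*Case $|t|\le K$.* Apply the recursion of Lemma 2(b), at first without its errors. A sweep resets the first coordinate and shifts the others by one place. At the end of iteration $k_0+t$, we thus have
$$
A_i+i\mu=\big(E^{\lceil i/L\rceil-1}h_0\big)(t),\qquad h_0(t)\triangleq h(t)-\lambda t.
$$
Since $J=LN$, all $L$ inputs of that iteration have $A_J=-J\mu+(E^Nh_0)(t)$. This computation goes back at most $2N\le K$ iterations, so it stays in the range of Lemma 2(b). The errors add up to $O(3^Je^{-M/3})\le1/2$. As $E$ fixes linear sequences and $J\mu=d\beta_*$, we get
$$
|P-(W(t)-\theta)|\le\tfrac12+\theta K/k_0\le1 .
$$

*Case $t<-K$.* Here $\Psi_k=0$. By induction on $i$, we have $\varphi_J(\beta)\le\max\{-d\beta_*,-\beta/2\}$. We also have $\varphi_J(\beta)\le-3d\beta_*+\beta/2$. For every $\beta\ge0$,
$$
\min\{-3d\beta_*+\beta/2,\ -\beta/2\}+d\beta\le-d\beta_* .
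$$
Hence $\varphi_J(\beta)+d\beta\le d(\beta-\beta_*)=\lambda t$, and $P\le\lambda t+5^J\le0$.

*Case $t>K$.* Here $\varphi_J(\beta)=-d\beta_*$ and $W(t)\ge\lambda t-2$. We have $\sigma-\kappa_1\ge d/2$ and $\kappa_1\beta_*\le N^5$. Both $P$ and $W(t)-\theta$ therefore exceed $\kappa_1\beta$ by at least $\lambda t/2-\theta-N^5-5^J\ge0$, and the two clipped values coincide. ∎

We now turn to the relays at times $k\ge k_1$, in the rescaled variables
$$
x_j\triangleq\frac{F_j+M}{LM},\qquad w_k\triangleq\frac{\kappa\beta_k}{LM}=N^4\frac k{k_1},\qquad\psi_k\triangleq\frac{\Psi_k}{LM},\qquad\tau_k\triangleq\sqrt{w_k}.
$$
With $\underline x_j\triangleq(x_j-1/L)^+$, the map $F\mapsto\Phi-M$ of Lemma 2(c) becomes
$$
\begin{aligned}
T_k(x)_1&=\max\{\underline x_1,\psi_k\},\\
T_k(x)_j&=\min\Big\{\underline x_j+\tfrac3L,\ \max\Big\{\underline x_j,\ \min\big\{\max_{i\to j}x_i-\tfrac1L-w_k,\ w_k\big\}\Big\}\Big\}\qquad(j\ge2).
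\end{aligned}\tag{3}
$$
This map is $1$-Lipschitz in the sup norm. Fix $\delta=O(N^{-2})$ with $\delta\ge N^{-2}$, large enough that the rescaled error in Lemma 2(c) is at most $\delta/L$. By Lemma 1, we may also assume that
$$
\psi_{k_1}=\sqrt6N^2,\qquad0\le\psi_k\le\sqrt6N^2\frac k{k_1}\le w_k-7,\qquad|\psi_k-\psi_{k-1}|\le\delta\ \text{ for }k\ge k_1+N^2.\tag{4}
$$
Note that $\tau_k\ge1/\delta$ and $0\le w_{k+1}-w_k\le1$.

A *trajectory* is a sequence $x(k)$, $k\ge k_1-2$, of the following kind. Its first two terms have sup norm at most $\delta$. For $k\ge k_1$, the term $x(k)$ is obtained from
$$
y(k)\triangleq x(k-1)+\dot x(k-1),\qquad\text{where }\dot x(k)\triangleq x(k)-x(k-1),
$$
by $L$ applications of $T_k$, each followed by an arbitrary perturbation of sup norm at most $\delta/L$. We use the following terms.

- The *signal* of relay $j$ is $q_j(k)\triangleq y_j(k)^+-w_k$. For $j\ge2$, its *drive* is $p_j(k)\triangleq\max_{i\to j}q_i(k)$.
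- A signal or drive is *off* when it is at most $-6$, and *on* otherwise.
- A signal or drive *rises at* $t$ if its value at $t+n$ is at least $\frac54\tau_tn$ for all integers $1\le n\le1.1\tau_t$.
- Relay $j$ is *at rest* at time $k$ if $|x_j(k-1)|\le\delta$ and $|x_j(k-2)|\le\delta$.

**Lemma 4** (Laws of motion). *In any trajectory, the following hold at every time $k\ge k_1$, which we omit from the notation. The last three statements concern $j\ge2$.*

- **(R0)** $\ |x_1-\max\{y_1-1,\psi\}|\le\delta$.
- **(R1)** $\ (y_j-1)^+-\delta\le x_j\le(y_j-1)^++3+\delta$.
- **(R2)** *If $\min\{p_j,w\}\le y_j^+-6$, then $x_j\le(y_j-1)^++\delta$.*
- **(R3)** *If $\min\{p_j,w\}\ge y_j^++6$, then $x_j\ge y_j^++2-\delta$.*

*For every $j$, coordinate $j$ of each of the $L$ inputs at time $k$ lies in $[y_j-2,\ \max\{y_j^++4,w\}]$. It is at most $4\delta$ if $j\ge2$ is at rest with its drive off.*

*Proof.* The perturbations add up to at most $\delta$, so it suffices to follow the exact iterates of $T_k$ from $y$. For relay $1$, they end at $\max\{y_1-1,\psi\}$. For $j\ge2$, each application gives a value between $\underline x_j$ and $\underline x_j+3/L$. This proves **R0**, **R1** and the range of the inputs.

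Along the exact iterates, every coordinate $i$ stays in $[y_i-1,\max\{y_i^++3,w\}]$. Under the hypothesis of **R2**, the innermost minimum in (3) is then at most $(y_j^+-3)^+\le\underline x_j$, so every application returns $\underline x_j$. This proves **R2** and the bound $4\delta$.

Under the hypothesis of **R3**, that minimum is at least $y_j^++4\ge\underline x_j+3/L$. Every application then returns $\underline x_j+3/L\ge x_j^++2/L$. ∎

In particular, a relay at rest has its signal off, and a relay $j\ge2$ stays at rest as long as its drive is off. The next lemma is the core of the argument. It shows that each relay regenerates the pulse, so errors do not accumulate from one relay to the next.

**Lemma 5** (Transmission of a pulse). *Suppose that relay $j\ge2$ is at rest at time $t$ and that its drive rises at $t$. Let $t'$ be the first time after $t$ at which its signal is on.*

*(a) We have $0.9\tau_t\le t'-t\le1.1\tau_t$, and the signal rises at $t'$.*

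*(b) Suppose also that the drive is off on $[t+4.5\tau_t,t'')$, where $t+6\tau_t\le t''\le\infty$. Then the signal is off on $[t'+4.5\tau_{t'},t'']$ and the relay is at rest on $[t+6\tau_t,t'']$. On $[t,t'')$, we have $y_j(k)\le4w_k$ and $|\dot x_j(k)|\le3\tau_k$.*

*Proof.* Drop the index $j$ and write $\tau=\tau_t$. We have $1\le\delta\tau$, and $\tau_k=(1+O(\delta))\tau$ on $[t,t+6\tau]$.

*Launch.* By **R1**, $x(t)$ and $\dot x(t)$ are $O(1)$, and $y(t+1)\ge-3\delta$. Let $1\le n\le1.1\tau$, and suppose that **R3** has applied at times $t+1,\dots,t+n-1$. The first of these steps increases $\dot x$ by an amount in $[2-\delta,4]$. At each later one we have $y\ge1$, so **R1** and **R3** give an increase of $2+O(\delta)$. Hence
$$
\dot x(t+n-1)=2n+O(\delta\tau),\qquad y(t+n)=n\big(n+O(\delta\tau)\big).
$$
It follows that $y(t+n)^++6\le\frac54\tau n$. So **R3** applies again at $t+n$, unless the signal is on. Since $w_k=(1+O(\delta))\tau^2$, and using **R1** at time $t'$, we obtain
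$$
t'=t+\tau+O(\delta\tau),\qquad\dot x(t')=2\tau+O(\delta\tau),\qquad-6<q(t')\le O(\tau).
$$

*Flight.* After $t'$, as long as **R2** applies and $y>1$, each step decreases $\dot x$ by $1+O(\delta)$. During this period, for $1\le n\le4.6\tau$,
$$
y(t'+n)-w_{t'+n}=q(t')+n\Big(2\tau-\frac n2+O(\delta\tau)\Big).\tag{5}
$$
The right-hand side is at least $6$ for $1\le n\le3.9\tau$. By induction on $n$, **R2** applies throughout that range, whatever the drive. For $n\le1.1\tau_{t'}$, the right-hand side is at least $(1.45-O(\delta))\tau n\ge\frac54\tau_{t'}n$. This proves (a).

*Landing.* We have $t'+3.9\tau>t+4.5\tau$. Under the hypothesis of (b), **R2** therefore applies at all times in $(t',t'')$. Formula (5) holds up to the first time $k>t'$ with $y(k)\le1$, which is
$$
k=t'+\big(2+\sqrt6+O(\delta)\big)\tau<t'+4.5\tau.
$$
Until then, $y\le(3+O(\delta))\tau^2$ and $|\dot x|\le(\sqrt6+O(\delta))\tau$. By **R1** and **R2**, $|x(k)|\le\delta$. Since $x(k-1)\ge-\delta$, we get $y(k+1)\le3\delta$ and $|x(k+1)|\le\delta$. The signal is thus off on $[k,t'']$, and the relay is at rest on $[k+2,t'']$. ∎

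**Lemma 6** (Circulation). *Every trajectory has the following properties.*

*(a) For all $j$ and $k\ge k_1$, we have $y_j(k)\le4w_k$ and $|\dot x_j(k)|\le3\tau_k$.*

*(b) At time $k\ge k_1$, every relay $j>k-k_1+1$ is at rest with its drive off.*

*(c) At every sufficiently large time $k$, some relay $j$ of the ring has $q_j(k)\ge N^2$.*

*Proof.* We start with relay $1$, and write $\tau=N^2$. By **R0** and (4), both $x_1(k_1)$ and $\dot x_1(k_1)$ equal $\sqrt6\tau+O(\delta)$. The velocity then decreases by $1+O(\delta)$ per step for as long as $y_1-1>\psi$. For the next $6\tau$ steps we have $\psi\le1.1\sqrt6\tau$, whereas $y_1(k_1+1)=2\sqrt6\tau+O(\delta)$. The flight therefore continues until the relay has come back down to height $O(\tau)$.

Its signal first turns on at a time $t_2=k_1+(\sqrt6-2+O(\delta))\tau$, with velocity $2\tau+O(\delta\tau)$. Hence (5) holds with $t'=t_2$ during the rest of the flight, and the signal rises at $t_2$.

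The flight ends at a time $k\in[k_1+N^2,t_2+4.5\tau]$ with $y_1(k)\le\psi_k+1$. This inequality persists, because **R0** and (4) then give
$$
y_1(k+1)\le2(\psi_k+\delta)-(\psi_{k-1}-\delta)\le\psi_{k+1}+5\delta .
$$
So the signal of relay $1$ is off from $t_2+4.5\tau_{t_2}$ on, and relay $1$ satisfies (a).

We now follow the pulse. Let $j(\nu)=\nu$ for $\nu\le m+6$, and $j(\nu+7)=j(\nu)$ for $\nu\ge m$. For $\nu\ge2$, let $t_{\nu+1}$ be the first time after $t_\nu$ at which the signal of $j(\nu)$ is on. Put $t''_\nu=\infty$ for $\nu<m$, and $t''_\nu=t_{\nu+7}$ for $\nu\ge m$. We claim that for all $\nu\ge2$:

- $(\mathrm I_\nu)$ relay $j(\nu)$ is at rest at $t_\nu$, and its drive rises at $t_\nu$;
- $(\mathrm{II}_\nu)$ its drive is off on $[t_\nu+4.5\tau_{t_\nu},t''_\nu)$.

For $2\le\nu\le m+6$, the drive of relay $\nu$ is off before $t_\nu$, so that relay is at rest up to $t_\nu$. For $\nu=m$, this uses that the whole ring stays at rest until the signal of relay $m-1$ turns on. Lemma 5(a) now gives $(\mathrm I_\nu)$ for $\nu\le m+6$, by induction.

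Next, Lemma 5(b) gives $(\mathrm{II}_\nu)$ for $\nu<m$, again by induction. It also shows that the signal of relay $m-1$ is off from $t_m+4.5\tau_{t_m}$ on. The signal of relay $m+6$ is off before $t_{m+7}$, so $(\mathrm{II}_m)$ holds.

Finally, let $\nu\ge m$, and assume $(\mathrm I_2),\dots,(\mathrm I_{\nu+6})$ and $(\mathrm{II}_\nu)$. By Lemma 5(a), $t_{\nu+7}\ge t_\nu+6.3\tau_{t_\nu}$, and the drive of $j(\nu)=j(\nu+7)$ rises at $t_{\nu+7}$. By Lemma 5(b), this relay is at rest at $t_{\nu+7}$, which proves $(\mathrm I_{\nu+7})$.

The same lemma shows that its signal is off on $[t_{\nu+1}+4.5\tau_{t_{\nu+1}},t_{\nu+7}]$. By the definition of $t_{\nu+8}$, the signal remains off before $t_{\nu+8}$. The only other possible predecessor of $j(\nu+1)$ is relay $m-1$, whose signal is off. This proves $(\mathrm{II}_{\nu+1})$, and the claim follows.

Part (a) now follows from Lemma 5(b), and part (b) from $t_j\ge k_1+j-1$. For (c), let $t_\nu<k\le t_{\nu+1}$ with $\nu>m$. The signal of the ring relay $j(\nu-1)$ rises at $t_\nu$, and $k-t_\nu\le1.1\tau_{t_\nu}$. Its value at $k$ is thus at least $\tau_{t_\nu}\ge N^2$. ∎

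We can now assemble the pieces.

*Proof of Theorem 1.* We show by induction that every sweep is good. Consider a sweep of iteration $k$, and suppose that all preceding sweeps are good. Lemma 3 gives **C2** and **C3**. In particular, $A_i\le0$ for all $i$.

*Condition **C1** for $k<k_1$.* We claim that every input and output so far satisfies
$$
F_j=\min\{\log c_j+\beta/2,\ -M\}+O(1)\qquad\text{for all relays }j.\tag{6}
$$
This holds for $F^0$. An input that satisfies (6) has all $F_j\le0$. Since $\Psi$ vanishes before $k_1$, all $\Phi_j$ then vanish, and Lemma 2(c) gives (6) for the output, with the constant of that lemma. Extrapolation multiplies this constant by at most $3$ and adds at most $2/\eta$, so the constants do not accumulate.

By (6) and **C2**, all coordinates are non-positive and $\sum_{l\ne0}e^{F_l}=O(e^{\beta/2-M})$. This gives **C1**.

*Condition **C1** for $k\ge k_1$.* From iteration $k_1-2$ on, every relay has $\log c_j+\beta/2\ge0.4\beta$. By (6), all relays are thus at rest at time $k_1$. In a good sweep from iteration $k_1$ on, we have $\Phi_j-M\le\beta/4+2M<0.4\beta$. By Lemma 2(c), such a sweep follows $T_k$ up to an error $\delta/L$.

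Continuing the preceding sweeps with the exact maps (3) therefore produces a trajectory that contains the present input. Lemmas 4 and 6(a) give $F_j\le5\kappa\beta\le\beta/4$. There are $O(k_0)$ columns and $\beta\ge\beta_*/2$, so **C1** follows.

*Condition **C4**.* Let $|k-k_0|\le2K$. Every relay $j>3K+1$ has $F_j\le-M/2$, by (6) if $k<k_1$ and by Lemmas 4 and 6(b) otherwise. The rows $\mathsf R_i$, together with the rows $\mathsf T_j,\mathsf H_j,\mathsf G_j$ with $j\le3K+2$, have negligible total mass. Every other row sends a fraction at least $1-4e^{-M/2}$ of its mass to the ground. This gives **C4** and completes the induction.

*The error bounds.* The relays of the actual algorithm thus form a trajectory. Let $k$ be large enough for Lemma 6(c), let $j$ be the ring relay it provides, and consider the last sweep of iteration $k$. By Lemma 4, its input satisfies
$$
F_j-\kappa\beta\ge LM(N^2-2)-M\ge M.
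$$
Hence $Y_{\mathsf H_j,j}\ge(1-2e^{-M})/36$, and $U_0\le35/36+O(e^{-M})$. It follows that
$$
X^k_{\mathsf o,0}=\frac{c_0Y_{\mathsf o,0}}{U_0}\ge\frac{36}{35}\,r_{\mathsf o}-O(e^{-M/2})\ge r_{\mathsf o}+\frac1{80}.
$$
This bound is linear in $X^k$, so it passes to convex combinations $X$. Since $X$ has total mass one, $\|X\mathbf 1-r\|_1\ge1/40$. Moreover,
$$
\langle C,X\rangle\ge\frac{r_{\mathsf o}}2+\frac1{160},\qquad\mathrm{OT}\le\langle C,rc^\top\rangle\le\frac{r_{\mathsf o}}2+O(e^{-M}).
$$
This proves the first statement.

For the second, note that $X^k_{\mathsf H_j,j}\ge c_j/72$, and that row $\mathsf H_j$ of $X^k$ has sum $O(e^{-M})<1/36$. The columns of $X^k$ do not exceed their targets, so the rounded plan $\hat X$ also has $\hat X_{\mathsf H_j,j}\ge c_j/72$. Feasibility gives $\hat X_{\mathsf T_j,0}\ge1/36-(1-c_0)\ge c_j$.

Move mass $c_j/72$ from $(\mathsf H_j,j)$ to $(\mathsf H_j,0)$, and the same mass from $(\mathsf T_j,0)$ to $(\mathsf T_j,j)$. The plan stays feasible, and its cost drops by $\varepsilon\triangleq\kappa c_m/72$, because all ring relays have mass $c_m$. ∎

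### 3.3 Uniform Marginals and Damped Warm Starts

The unequal masses of Table 1 can be replaced by multiplicities.

**Corollary 1.** *The first statement of Theorem 1 also holds for a square problem with uniform marginals, started from $X^0=\mathbf 1\mathbf 1^\top$.*

*Proof.* Changing each explicitly prescribed mass by a relative amount at most $e^{-M}$ adds only $O(e^{-M})$ to the errors in Lemma 2 and leaves the rest of the proof intact. We may thus take $r$ and $c$ rational, with a common denominator $n$.

Replace row $i$ by $nr_i$ copies and column $l$ by $nc_l$ copies, each of mass $1/n$. The initialization $\mathbf 1\mathbf 1^\top$ is then proportional to the product of the marginals, and its scale is absorbed by the first row update. Copies receive equal scalings. Summing the new iterates over copies therefore gives the original iterates, with the same costs and marginal errors. ∎

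A natural remedy is to shrink the warm start, replacing $v$ by $v^{1-\rho_k}$ at the start of iteration $k$. The choice $\rho_k=3/(k+2)$ gives Nesterov's momentum schedule.

**Corollary 2.** *Theorem 1 remains true for this variant, for any sequence $\rho_k\in[0,1]$ with $\sup_k\rho_k\sqrt k<\infty$.*

*Proof.* The first input of iteration $k$ changes by $-\rho_k(F^{k-1}-F^{k-2})$. The extrapolation bounds used for **C2** and for (6) remain valid.

For $|k-k_0|\le2K$, the amplifier coordinates change by $O(5^J\rho_k)$, which is negligible. For $k\ge k_1$, Lemma 6(a) bounds the change in the rescaled relay coordinates by $3\rho_k\tau_k=3N^2\rho_k\sqrt{k/k_1}$. This is negligible uniformly in $k$.

The recursion of Lemma 2(b) and the map $T_k$ are $1$-Lipschitz. Both changes can therefore be charged to the error of the first sweep, after doubling $\delta$, and the induction proceeds as before. ∎

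## 4 Discussion

**What causes the failure?** A column corrects its potential by the logarithm of its marginal ratio. A relay that captures three heavy rows therefore receives nearly the same correction as one that captures a single heavy row. It can launch a heavier successor without being slowed down, which lets the pulse reach rows of constant mass and persist there. Primal-dual methods whose dual step is linear in the marginal residual do have convergence guarantees [3].

**How typical is the instance?** It is a worst-case construction. It is very large, its masses span many orders of magnitude, and we have not optimized its constants. Its gap $\varepsilon$ after rounding is positive but very small, unlike the absolute constants in the first part of Theorem 1. The result thus leaves room for good performance on ordinary data. It shows that a convergence theorem must restrict the instances, tune the parameters to more than the range of the costs, or modify the iteration.

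**How many sweeps are needed?** No constant number of sweeps suffices, whereas sufficiently accurate inner solves do [17, 18]. We leave open the slowest growth of a prescribed schedule $L_k$ that guarantees convergence on every instance.
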